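# How Many Classes Can Procedures with Nonparametric Density Estimates Recognize?

Claude

*Autonomous unpublished manuscript*

Abstract—**The number of classes is allowed to grow with the sample size $n$, and the ratio of the probability of correct classification to its Bayes value is required to tend to one. The priors are comparable, and the class densities are arbitrary translates and dilates of members of an equicontinuous family supported in a fixed cube. The modified Loftsgaarden-Quesenberry procedure is shown to succeed with $o(n/\log n)$ classes, and no procedure succeeds with more. Every vote with nonnegative weights chosen without the labels fails with $n^\gamma$ classes if $\gamma>1/2$, and this exponent is exact. For a fixed number $k$ of neighbors per class and arbitrary densities, a Cover-Hart inequality with the best possible exponent $1+1/k$ is also obtained.**

## I. Introduction

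Greblicki [7] showed that class density estimates remain consistent when their smoothing parameters are computed from the overall sample size $n$ instead of the class sizes $N_i$. Applied to the Loftsgaarden-Quesenberry (LQ) estimate [12], his modification assigns $x$ to the class whose $k(n)$th nearest observation is closest. Rules of this type also appear in Patrick and Fischer [13], Goldstein [6], Devroye and Wagner [5], and Gweon *et al.* [8]. For two classes the rule is the ordinary vote among $2k-1$ neighbors, but for more classes it is a different rule. In [7] the number $M$ of classes is fixed, so that $N_i$ and $n$ are of the same order.

For nearest neighbor votes, the limiting risk was bounded by Cover and Hart [3], Györfi and Györfi [9], and, for two classes, Devroye [4]. Finite sample bounds for many classes are due to Kontorovich and Weiss [11] and to Puchkin and Spokoiny [14], whose bound for the ordinary vote depends on $M$ only through $\log M$. Abramovich and Pensky [1] treat many Gaussian classes. A bound on the risk, however, says little when many classes overlap, because the Bayes risk itself is then close to one. We therefore compare probabilities of correct classification by their ratio.

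In this note we determine how far the consistency theorem of [7] extends as $M$ grows, in the model of Section II. Theorems 1 and 2 show that the modified LQ procedure admits $o(n/\log n)$ classes and that no procedure admits more. Theorem 3 shows that votes with nonnegative label-free weights stop at the exponent $1/2$. This covers the ordinary nearest neighbor vote and the modified Rosenblatt-Parzen (RP) procedure of [7]. Theorems 4 and 5 treat fixed $k$ and arbitrary densities. They lower the Cover-Hart exponent from $2$ to $1+1/k$ and show that the $k$ nearest observations of each class allow no smaller exponent. We know of no earlier versions of these thresholds or of this inequality.

## II. Preliminaries

Let $(\theta,X)$ take values in $\{1,\dots,M\}\times R^p$, with priors $p_i$ and class densities $f_i$. The Lebesgue measure is denoted by $\mu$. Put
$$u_i=p_if_i,\qquad f=\sum_i u_i,\qquad F=\max_i u_i .$$
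The *accuracy* of a decision function $\psi$, i.e., one minus its risk, and the Bayes accuracy are
$$A(\psi)=\int u_{\psi(x)}(x)\,dx,\qquad A^*=\int F(x)\,dx .$$
A rule $\psi_n$ is computed from independent copies $(\theta_1,X_1),\dots,(\theta_n,X_n)$ of $(\theta,X)$ and may depend on $M$. A procedure is a sequence of rules. The *efficiency* of $\psi_n$ is $EA(\psi_n)/A^*$. For a fixed distribution, it tends to one exactly when the procedure is Bayes risk consistent.

Fix a norm, let $S_x(r)$ be the ball with center $x$ and radius $r$, and let $V=\mu(S_0(1))$. Let $R_i(k)$ be the distance from $x$ to the $k$th nearest observation of class $i$, with $R_i(k)=\infty$ if $N_i<k$. The *modified LQ procedure* chooses a class minimizing $R_i(k(n))$. The *$K$-NN procedure* chooses a most frequent class among the $K(n)$ observations nearest to $x$.

A family $\mathcal G$ of nonnegative functions on $R^p$, called shapes, is *regular* if they vanish outside $[-1,1]^p$, if $\inf_{g\in\mathcal G}\int g>0$, and if
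$$\omega(\delta)=\sup\{|g(x)-g(y)|:\ g\in\mathcal G,\ \|x-y\|_\infty\le\delta\}\to0\quad\text{as }\delta\to0 .$$
Such a family is uniformly bounded. Let $\mathcal P(\mathcal G,\bar M)$ consist of the distributions with $2\le M\le\bar M$ classes for which
$$u_i(x)=\frac1{M\sigma_i^p}\,g_i\!\left(\frac{x-z_i}{\sigma_i}\right),\qquad g_i\in\mathcal G,\ z_i\in R^p,\ \sigma_i>0. \tag{1}$$
Every prior is then of order $1/M$. The locations, scales, and overlaps of the classes are unrestricted.

Given $M_n\ge2$, a procedure is *efficient with $M_n$ classes* if, for every regular $\mathcal G$, its efficiency tends to one uniformly over $\mathcal P(\mathcal G,M_n)$.

We shall use the functions
$$\lambda(y)=y-1-\log y,\qquad H(x)=\prod_{r=1}^p(1-|x_r|)^+ .$$
If $B$ is binomial with mean $yj$, Chernoff's bounds read
$$P\{B\ge j\}\le e^{-j\lambda(y)}\ \ (y\le1),\qquad P\{B\le j\}\le e^{-j\lambda(y)}\ \ (y\ge1). \tag{2}$$

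## III. The Largest Number of Classes

In this section $C$ denotes constants depending only on $p$, the norm, and $\mathcal G$. Dyadic cubes are half open. We first partition the space into cells whose number is controlled by $MA^*$, which may be much smaller than $M$.

*Lemma 1:* Let $0<\delta<1$. For every distribution of the form (1) there is a collection $\mathcal D$ of dyadic cubes with
$$|\mathcal D|\,\delta^p/M\le CA^* \tag{3}$$
and the following properties. The cells
$$E_Q=Q\setminus\bigcup\{Q'\in\mathcal D: Q'\subsetneq Q\},\qquad Q\in\mathcal D,$$
are disjoint and cover $\{F>0\}$. With $\tau_Q=\delta^p/(M\mu(Q))$, for all $i$ and all $x,y\in E_Q$,
$$u_i(x)\le C\tau_Q,\qquad |u_i(x)-u_i(y)|\le\omega(\delta)\tau_Q. \tag{4}$$

*Proof:* Let $\mathcal D_i$ consist of the dyadic cubes with side in $(\delta\sigma_i/2,\delta\sigma_i]$ which meet $z_i+\sigma_i[-1,1]^p$, and let $\mathcal D=\bigcup_i\mathcal D_i$. The cells are clearly disjoint and cover $\{F>0\}$. If $u_i$ is positive at a point of $E_Q$, that point lies in a cube of $\mathcal D_i$, which cannot be smaller than $Q$. The side of $Q$ is then at most $\delta\sigma_i$, and (4) follows from (1).

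By regularity there is $c\in(0,1)$ such that each shape is at least $c$ within $\|\cdot\|_\infty$-distance $c$ of a point where it is maximal. Let $Q_i$ be the dyadic cube with side in $(c\sigma_i/2,c\sigma_i]$ containing such a point for $u_i$. Then $1/\mu(Q_i)\le CMF$ on $Q_i$.

Let $\mathcal D^0$ be the set of distinct cubes $Q_i$. The dyadic cubes containing a given point have volumes in geometric progression, so
$$\sum_{Q\in\mathcal D^0}\frac{1_Q}{\mu(Q)}\le2\max_{Q\in\mathcal D^0}\frac{1_Q}{\mu(Q)}\le CMF .$$
Integration gives $|\mathcal D^0|\le CMA^*$. If $Q_i=Q$ has side $\ell$, all cubes of $\mathcal D_i$ have sides between $\delta\ell/(2c)$ and $2\delta\ell/c$, and they lie within $\|\cdot\|_\infty$-distance $6\ell/c$ of $Q$. For a given $Q$ there are at most $C\delta^{-p}$ such dyadic cubes. This proves (3). ■

*Theorem 1:* The modified LQ procedure is efficient with $M_n$ classes if
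$$k(n)/\log M_n\to\infty,\qquad k(n)M_n/n\to0. \tag{5}$$
The $K$-NN procedure is efficient with $M_n$ classes if
$$K(n)/(M_n\log M_n)\to\infty,\qquad K(n)M_n/n\to0. \tag{6}$$

For constant $M_n$, (5) is the condition used in [7].

*Proof:* For large $n$, both procedures almost surely choose a most frequent class in some ball centered at $x$. The number $j$ of its observations in that ball satisfies $k'\le j\le k''$, where $k'=k''=k(n)$ in the first case, and $k'=K(n)/M_n$, $k''=K(n)$ in the second. In both cases
$$k'/\log M_n\to\infty,\qquad k''M_n/n\to0 .$$

Fix $0<\varepsilon<1/4$, choose $\delta$ with $\omega(\delta)\le\varepsilon^2$, and apply Lemma 1. If $Q$ has side $\ell$, call $x\in E_Q$ *good* when
$$F(x)\ge\varepsilon\tau_Q\quad\text{and}\quad S_x(\varepsilon\ell)\subset E_Q .$$
By (3), the points violating the first condition contribute at most $C\varepsilon A^*$ to $\int F$.

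A point violating the second condition is within $\varepsilon\ell$ of the boundary of $Q$, or of the boundary of a maximal proper subcube of $Q$ in $\mathcal D$. Each such neighborhood has measure at most $C\varepsilon\mu(Q)$. By (4), its part in $E_Q$ contributes at most $C\varepsilon\delta^p/M$. A cube is a maximal proper subcube of at most one $Q$, so there are at most $2|\mathcal D|$ neighborhoods in all. Hence, by (3),
$$\int_{\text{good}}F\ge(1-C\varepsilon)A^*. \tag{7}$$

Let $x$ be good. On $S_x(\varepsilon\ell)$ we have $|u_i-u_i(x)|\le\varepsilon F(x)$ for every $i$. Moreover,
$$nF(x)\mu(S_x(\varepsilon\ell))\ge V\varepsilon^{p+1}\delta^p\,n/M_n .$$
For each integer $j\in[k',k'']$, let $S^j$ be the ball centered at $x$ with $nF(x)\mu(S^j)=j/(1-2\varepsilon)$. For large $n$, uniformly in $x$ and in the distribution, all these balls lie in $S_x(\varepsilon\ell)$.

Fix a class with $u_i(x)=F(x)$ and call it the Bayes class. Its count in $S^j$ has mean at least $(1+\varepsilon)j$. Call a class *inferior* if $u_i(x)<(1-4\varepsilon)F(x)$. The count of an inferior class has mean at most $(1-\varepsilon)j$. Since $\lambda(1\pm\varepsilon)\ge\varepsilon^2/4$, (2) shows that, outside an event of probability at most
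$$M_n\sum_{j\ge k'}e^{-j\varepsilon^2/4}=o(1),$$
every $S^j$ contains more than $j$ observations of the Bayes class and fewer than $j$ of each inferior class.

A ball centered at $x$ with $j$ observations of an inferior class then contains $S^j$, so that class is not most frequent in it. Thus no inferior class is chosen. By (7), the efficiency is at least $1-C\varepsilon-o(1)$ uniformly, and $\varepsilon$ is arbitrary. ■

The converse follows by the usual second moment argument.

*Theorem 2:* For every $c>0$ there exist a regular family $\mathcal G$ of two shapes and $\varepsilon>0$ such that, for all large $n$, every rule has efficiency at most $1-\varepsilon$ for some distribution in $\mathcal P(\mathcal G,cn/\log n)$.

*Proof:* Let $M=\lfloor cn/\log n\rfloor$, $\beta=\min(1,\sqrt{c/2})$, and $g(x)=(1+\beta x_1)H(x)$. Take equal priors. Under $P_0$ all classes have density $H$. Under $P_i$ the density of class $i$ is changed to $g$.

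Since $\int x_1^+H=1/6$, the Bayes accuracy under $P_i$ is $(1+\beta/6)/M$, whereas
$$A(\psi_n)\le\frac{1+\beta Z_i/6}{M},\qquad Z_i=6\int_{\{\psi_n=i\}}x_1^+H(x)\,dx .$$
The $Z_i$ are nonnegative and sum to one, so $E_0Z_i^2\le1/M$ for some $i$. Under $P_0$, the likelihood ratio of the learning sequence has second moment at most $(1+\beta^2/M)^n\le n^{1/2+o(1)}$. By the Schwarz inequality,
$$(E_iZ_i)^2\le n^{1/2+o(1)}/M\to0 .$$
The efficiency under $P_i$ is therefore at most $(1+o(1))/(1+\beta/6)$. ■

If $M_n=o(n/\log n)$, then $k(n)=\lceil(n\log M_n/M_n)^{1/2}\rceil$ satisfies (5). Theorems 1 and 2 thus give the following.

*Corollary 1:* A procedure efficient with $M_n$ classes exists if and only if $M_n=o(n/\log n)$. In that case the modified LQ procedure, with a suitable $k(n)$, is efficient.

## IV. Voting Procedures

A *voting rule* chooses a class $i$ maximizing
$$\sum_{j:\,\theta_j=i}w_j(x;X_1,\dots,X_n),$$
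where the weights are measurable, nonnegative, not all zero, and do not depend on the labels. Ties may be broken in any way. After normalization, these are the probability weights of Stone [15]. They include weighted nearest neighbor rules, partitioning rules, and the modified RP rule, with equal weights used when the window is empty. The bandwidth, the metric, or the number of neighbors may be selected at each $x$ from $X_1,\dots,X_n$.

Condition (6) can be met if $M_n=o(\sqrt{n/\log n})$. We shall show that no weights improve the exponent $1/2$. The reason is that one distribution of $X$ can conceal classes of many different widths. Wide classes force the weight to be spread over many observations, while each intermediate width limits how fast it can spread.

*Example 1:* Put $H_{l,c}(x)=H(2^lx-c)$ and
$$\Psi_l=\sum_{c\in\{0,\dots,2^l\}^p}H_{l,c}.$$
Then $\Psi_l=1$ on $I=[0,1]^p$. For $p=1$,
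$$\Psi_{j-1}=\Psi_j+\tfrac12H_{j,-1}+\tfrac12H_{j,2^j+1}.$$
Taking products, we see that for any $p$ the difference $\Psi_{j-1}-\Psi_j$ is a combination of functions $H_{j,c}$ vanishing on $I$, with coefficients among $2^{-1},\dots,2^{-p}$.

Fix integers $s\ge1$, $D\ge8$, and a *level* $1\le l\le D-7$. Let $M=2^{pD}$. The density
$$f=2^{-p}\Psi_0=2^{-p}\Psi_l+2^{-p}\sum_{j=1}^l(\Psi_{j-1}-\Psi_j)$$
is thus a sum of multiples of functions $H_{j,c}$, and the integral of each term is an integer multiple of $1/M$. Split each term into equal parts of integral $1/M$. We obtain $M$ classes of shape $H$, all with $u_i\le\tau$, where $\tau=2^{pl}/M$. Those not vanishing on $I$ form groups of
$$m_l=2^{p(D-l-1)}=2^{-p}/\tau$$
classes, one group with $u_i=\tau H_{l,c}$ for each $c\in\{0,\dots,2^l\}^p$.

Next take $v\in[-1/2,1/2]^p$ whose coordinates are multiples of $2^{-s-1}$, and put
$$B_v(y)=2^{p+2}H(2^{s+1}(y-v)),\qquad J=2^{3p+3}\le m_l .$$
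Since $H\ge4^{-p}$ on the support of $B_v$, we have $JH\ge2B_v$. In each group with $c\in\{1,\dots,2^l-1\}^p$, change the shapes of $J$ classes. One of them, called *special*, gets the shape $B_v$. The other $J-1$ get the shape $(JH-B_v)/(J-1)$. Call the resulting distribution $P_{l,v}$.

All the shapes belong to a finite regular family $\mathcal G_s$ which depends only on $s$ and $p$. The construction has the following properties.

a) The density of $X$ is $f$ for every $l$ and $v$.

b) The special classes have disjoint supports, which are cubes of side $2^{-l-s}$ in $I$. For such a class, $u_i/f\le2^{p+2}/m_l$.

c) Call the concentric cube of half that side the *core* of the class. On its core a special class has $u_i\ge4\tau$, and all other classes have $u_i\le2\tau$. For fixed $l$, the cores obtained from all $v$ cover $I'=[1/4,3/4]^p$.

d) $A^*\le4\cdot6^p\tau$, because $F\le2^{p+2}\tau$ and $F$ vanishes outside $[-1,2]^p$.

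*Theorem 3:* For every $\gamma>1/2$ there exist a finite regular family $\mathcal G$ and $\varepsilon>0$ such that, for all large $n$, every voting rule has efficiency less than $1-\varepsilon$ for some distribution in $\mathcal P(\mathcal G,n^\gamma)$.

*Proof:* We may assume $\gamma<1$. Choose $s$ with $\gamma(2-7/s)>1$, and choose $D$ so that $M=2^{pD}$ satisfies $2^{-p}n^\gamma<M\le n^\gamma$. Constants $C_1,C_2,C_3$ depend only on $s$ and $p$. Suppose that a voting rule has efficiency at least $1-\varepsilon$ under every $P_{l,v}$.

For given $x$ and $X_1,\dots,X_n$, let $w^*$ be the largest weight of an observation in $I$, or zero if there is none. Let $W_l$ be the largest total weight in $Q\cap I$, over closed cubes $Q$ of side $2^{-l}$ parallel to the axes. Then
$$W_{l+1}\le W_l\le2^pW_{l+1}. \tag{8}$$

Consider $P_{l,v}$, let $x$ lie in the core of a special class, and condition on $X_1,\dots,X_n$. By b), the expected vote for this class is at most $2^{p+2}W_{l+s}/m_l$.

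Within $I$, a cube of side $2^{-l}$ can contain observations from at most $3^p$ groups. The winning vote is therefore at least $W_l/(3^pm_l)$. It is also at least $w^*$. If $w^*>0$, Markov's inequality shows that the special class is chosen with conditional probability at most
$$\min\left\{4\cdot6^p\,\frac{W_{l+s}}{W_l},\ \frac{2^{p+2}W_{l+s}}{m_lw^*}\right\}. \tag{9}$$
If $w^*=0$, its vote is zero and it is not chosen.

Call level $l$ *bad* at $x$ unless
$$w^*>0,\qquad W_l\le8\cdot6^p\,W_{l+s},\qquad m_lw^*\le2^{p+3}W_{l+s}. \tag{10}$$
If the level is bad, the special class is rejected with conditional probability at least $1/2$. By c) and d),
$$\tau\int_{\text{cores}}P\{l\text{ is bad at }x\}\,dx\le A^*-EA(\psi_n)\le4\cdot6^p\tau\varepsilon .$$
Badness does not involve the labels, so by a) its probability is the same under all distributions of the example. Let $Y$ be uniform on $I'$ and independent of the sample. Summing over $v$, we obtain
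$$P\{l\text{ is bad at }Y\}\le C_1\varepsilon,\qquad1\le l\le D-7. \tag{11}$$

Put $t=\lfloor(D-7)/s\rfloor$ and $L=1+ts$, and consider the $t$ levels $1,1+s,\dots,1+(t-1)s$. Take $\varepsilon=1/(2(1+s)C_1)$. By (11) and Markov's inequality, with probability at least $1/2$, level $1$ is not bad at $Y$ and at most $t/s$ of these levels are bad there.

On this event, apply (10) at the levels that are not bad. At each bad level, (8) gives $W_l\le2^{ps}W_{l+s}$. It follows that
$$2^{-p-3}m_1w^*\le W_1\le(8\cdot6^p)^t\,2^{pt}\,W_L\le M^{7/s}W_L, \tag{12}$$
where we used $8\cdot12^p\le2^{7p}$ and $t\le D/s$.

Since $D-5-s\le L\le D-6$, there are at most $M$ dyadic cubes of side $2^{-L}$ in $I$. The expected number of observations in each is of order $n/M\ge n^{1-\gamma}$. By (2), with probability tending to one, none contains more than twice its expected number. Any cube of this side meets at most $2^p$ of them, so that
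$$W_L\le C_2w^*n/M. \tag{13}$$
For large $n$, (12), (13), and $w^*>0$ hold together with positive probability. As $m_1=4^{-p}M$, they give
$$M^{2-7/s}\le C_3n .$$
This contradicts the choice of $s$. ■

*Corollary 2:* A voting procedure efficient with $\lceil n^\gamma\rceil$ classes exists if $0<\gamma<1/2$, and none exists if $\gamma>1/2$. The modified LQ procedure, with a suitable $k(n)$, is efficient with $\lceil n^\gamma\rceil$ classes for every $0<\gamma<1$.

## V. A Fixed Number of Neighbors

We now drop (1). The priors and densities are arbitrary but fixed, $k$ is fixed, and $n\to\infty$. Let $\eta_i=u_i/f$.

At a common Lebesgue point $x$ of the $u_i$ with $f(x)>0$, the numbers $nf(x)V\|X_j-x\|^p$, sorted by class, converge in law to independent Poisson processes with rates $\eta_i(x)$. This is the Poisson limit of multinomial counts. Let $G_1,\dots,G_M$ be independent gamma variables with shape $k$ and unit scale, and put
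$$T=\min_iG_i/\eta_i,\qquad \xi=\arg\min_iG_i/\eta_i .$$
By dominated convergence, the expected accuracy of the modified LQ procedure tends to
$$A_k=\int E\{\eta_\xi(x)\}\,f(x)\,dx .$$
The limiting experiment is the inverse sampling scheme of Cacoullos and Sobel [2]. Its Poisson representation is classical; see Holst [10].

The Cover-Hart bound [3], in the form valid for all $M$, is $A_1\ge(A^*)^2$. It is the case $k=1$ of (14) below.

*Theorem 4:* For all $k$, all $M$, and all priors and class densities,
$$A_k\ge e^{-(k-1)/k}\,(A^*)^{1+1/k}, \tag{14}$$
$$k\,\lambda(A_k/A^*)\le\log(2/A^*). \tag{15}$$

*Proof:* Fix $x$, discard the classes with $\eta_i=0$, and suppose that $a=\eta_1$ is the largest $\eta_i$. Put $\rho=E\eta_\xi/a$ and $q(y)=\sum_{j<k}y^j/j!$, so that $P\{G_i>y\}=e^{-y}q(y)$. Comparison of hazard rates gives
$$P\{\xi=i\mid T=t\}=\frac{\eta_i^k}{Z\,q(\eta_it)}, \tag{16}$$
where $Z=Z(t)$ normalizes the sum.

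Let $m=m(t)=E\{\eta_\xi\mid T=t\}$. The function $y^{1-k}q(yt)$ is convex in $y$, being a positive combination of nonpositive powers. Hence
$$1=\sum_i\eta_i=Z\,E\{\eta_\xi^{1-k}q(\eta_\xi t)\mid T=t\}\ge Zm^{1-k}q(mt).$$
Keeping only class $1$ in the definition of $m$, we also have $m\ge a^{k+1}/(Zq(at))$. Elimination of $Z$ yields
$$\Phi(\log mt)\ge\Phi(\log at)+\log a,\qquad\text{where }\Phi(y)=ky-\log q(e^y). \tag{17}$$

The function $\Phi$ is concave, and $1\le\Phi'\le k$. Define $r(y)\in[a,1]$ by
$$\Phi(\log y+\log r(y))=\Phi(\log y)+\log a .$$
By concavity, $r$ is nonincreasing. Since $aT\le G_1$, (17) gives $m(T)/a\ge r(aT)\ge r(G_1)$. Therefore $\log\rho\ge E\log r(G_1)$, and by Jensen's inequality
$$\Phi(E\log G_1+\log\rho)\ge E\Phi(\log G_1)+\log a .$$
The variable $e^{-G_1}q(G_1)$ is uniform on $(0,1)$, so $E\log q(G_1)=k-1$. With $\kappa=\exp E\log G_1$, the last inequality becomes
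$$-k\log\rho+\log q(\kappa\rho)-(k-1)\le\log(1/a). \tag{18}$$

We use two lower bounds for $q(\kappa\rho)$. The first is $q\ge1$. For the second, note that $\kappa\ge k-1$; for $k\ge2$ this follows from $E(1/G_1)=1/(k-1)$. A Poisson variable with mean at most $k-1$ does not exceed $k-1$ with probability at least $1/2$ [16]. Hence $q(\kappa\rho)\ge\frac12e^{(k-1)\rho}$. The two bounds turn (18) into
$$-k\log\rho\le k-1+\log(1/a),\qquad k\lambda(\rho)\le\log(2/a).$$

Finally, integrate over $x$ with respect to the density $F/A^*$. Under this density, $\rho$ has mean $A_k/A^*$ and $1/a$ has mean $1/A^*$. Since $-\log$ and $\lambda$ are convex, Jensen's inequality applied on both sides gives (14) and (15). ■

The next example uses the slippage configuration familiar from selection problems [2].

*Example 2:* Let $X$ be uniform on $[0,1]^p$, and divide the cube into $M$ equal slabs. Fix $0<b<1$ and a permutation $\pi$ of the classes. In slab $j$, class $\pi(j)$ has conditional probability $a=1/(1+(M-1)b)$, and every other class has conditional probability $ab$. All priors equal $1/M$, $A^*=a$, and
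$$A_k/A^*=b+(1-b)\alpha,\qquad\alpha=P\{bG_1<\min_{i\ge2}G_i\}. \tag{19}$$

Call a procedure *$k$-local* if $\psi_n(x)$ depends only on $x$, the class sizes, and the $k$ observations of each class nearest to $x$. The original LQ procedure of [7] is $k$-local whenever its numbers of neighbors are at most $k$.

*Theorem 5:* In Example 2, every $k$-local procedure satisfies $\liminf_nEA(\psi_n)\le A_k$ for some $\pi$. Moreover:

a) If $M\ge3$ and $b^{k+1}=1/(M-1)$, then
$$A_k\le2A^*\left(\frac{A^*}{1-A^*}\right)^{1/k},$$
and $A^*\to0$ as $M\to\infty$ with $k$ fixed.

b) If $b$ and $\varepsilon>0$ are fixed, $M=\lceil e^{k(\lambda(b)+\varepsilon)}\rceil$, and $k\to\infty$, then
$$A_k/A^*\to b,\qquad k^{-1}\log(1/A^*)\to\lambda(b)+\varepsilon .$$

*Proof:* Let $\pi$ be uniformly random, and let $x$ be interior to a slab. The class sizes are independent of $\pi$. With probability tending to one, all observations used at $x$ lie in a fixed ball centered at $x$ inside the slab. Given the class sizes, their joint density there is proportional to
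$$\prod_i\eta_i^k(1-M\eta_iv_i)^{N_i-k},\qquad v_i=VR_i^p(k).$$
The posterior probability that $i$ is the Bayes class at $x$ is therefore proportional to
$$\left(\frac{1-Mav_i}{1-Mabv_i}\right)^{N_i-k}=\exp\{-a(1-b)nv_i+o_P(1)\}.$$
The limits in law of the $nv_i$ have no ties. Thus the best $k$-local decision agrees with the modified LQ decision with probability tending to one. After integration over $x$, the average of $EA(\psi_n)$ over $\pi$ has upper limit at most $A_k$. The first assertion follows.

By (16), the Bayes class is chosen with at most $b^{-k}$ times the probability of any other class. Hence $\alpha\le b^{-k}/(M-1)$. In case a), this gives $A_k/A^*\le2b$, and $b^k=a/(1-a)$.

In case b), choose $b'<b$ with $\lambda(b')<\lambda(b)+\varepsilon$. By Stirling's formula,
$$P\{G_2\le kb'\}\ge e^{-kb'}(kb')^k/k!=e^{-k\lambda(b')-o(k)}.$$
Thus $\min_{i\ge2}G_i\le kb'<bG_1$ with probability tending to one, and $\alpha\to0$. The assertion follows from (19) and the formula for $a$. ■

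By a), no $k$-local procedure satisfies (14) with a smaller exponent, whatever the positive constant. By b), no larger continuous function on $(0,1)$ can replace $\lambda$ in (15). In case b), $A_k/(A^*)^{1+1/k}$ also tends to $e^{b-1+\varepsilon}$. Hence $1/e$ is the largest constant for which
$$A_k\ge e^{-1}(A^*)^{1+1/k}$$
holds for all $k$ and all distributions.

The $K$-NN procedure with fixed $K$ keeps the exponent $2$. In Example 2, the Bayes class appears among the $K$ neighbors with limiting probability at most $Ka$. If $b^2=1/(M-1)$, then $b\le2a$, and the limiting accuracy is at most $(K+2)(A^*)^2$.

## VI. Final Remarks

For two classes, the modified LQ procedure of [7] is a nearest neighbor vote. For many classes, it lets the labels determine the size of the neighborhood. In model (1), this raises the admissible number of classes from about $n^{1/2}$ to $o(n/\log n)$, which is the limit for all procedures.

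Theorem 1 assumes equicontinuous shapes and comparable priors, whereas Theorem 4 assumes only that densities exist. Theorem 3 does not cover weights selected with the help of the labels, or signed weights such as those of the orthogonal series procedure. These remain subject to Theorem 2. We have not determined the threshold for voting procedures within the factor $n^{o(1)}$.
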